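# Estimating the Value of the Dynamic Oracle in a Multi-Armed-Bandit Problem with Non-Stationary Rewards

Claude

*Autonomous unpublished manuscript*

**Abstract.** In the non-stationary bandit problem of Besbes, Gur and Zeevi, regret is measured against a dynamic oracle whose earnings the gambler never sees. We ask how accurately these earnings can be estimated, and hence how well a gambler can know its own regret. With $K$ arms, horizon $T$ and variation budget $V\le T^{1-\kappa}$, we show that the minimax error is, up to constants depending only on $\kappa$,
$$\min\Big\{T,\ \sqrt{KT}+\Big(\frac{KV}{\log(e+V^2T/K)}\Big)^{1/3}T^{2/3}\Big\}.$$
Valuing the oracle is therefore easier than tracking it, but only by the cube root of a logarithm, whatever the number of arms. Away from the nearly stationary regime, this accuracy can be obtained at a lower-order cost in regret. It can also be obtained without knowing $V$.

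## 1 Introduction

**Background and motivation.** Besbes et al. (2019) study a gambler who faces $K$ arms whose mean rewards drift, with total variation at most $V$ over $T$ rounds. Their benchmark is a dynamic oracle that always pulls the currently best arm. They show that the minimax regret is of order $(KV)^{1/3}T^{2/3}$ for $1/K\le V\le T/K$.

This is a worst-case guarantee. A firm that has run a policy for a year may want to know how much it actually lost, for instance to decide whether better forecasts are worth buying. It knows its own revenue, so the missing number is the value of the oracle.

In a stationary problem the minimax error in estimating that number has the same order as the regret, $\sqrt{KT}$. Under drift the two could be far apart. To track the oracle, the gambler must find the best arm again after every change. To value it, the gambler needs only an average over many changes, in which errors may cancel. One might even hope to inspect a few arms at a time and remove the factor $K^{1/3}$. We determine how much can be gained.

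**Main contributions.**

*Minimax error characterization.* We prove matching lower and upper bounds, with no logarithmic gap, uniformly in $K$. The factor $K^{1/3}$ remains. The whole gain over the regret is that $V$ is divided by the logarithm of the effective number of changes.

*Valuation without tracking.* When $K$ is a power of $T$ smaller than $T$, the oracle's average reward can be estimated consistently exactly when $KV=o(T\log T)$. Sublinear regret requires $KV=o(T)$. Between these thresholds the gambler can measure a benchmark that no policy can approach.

*Policies that report their regret.* Any policy can be modified to estimate its own regret at the optimal rate. The modification adds a term of lower order than the minimax regret.

*Unknown variation.* The optimal error is attainable without knowing the budget.

**Further contrast with related work.** Later work on this model has focused on regret, notably on removing prior knowledge of the non-stationarity (Auer et al. 2019, Chen et al. 2019, Wei and Luo 2021). Reporting the earnings of a rate optimal policy estimates the oracle's value with error $O(\sqrt{KT}+(KV)^{1/3}T^{2/3})$. We know of no better earlier bound for general $K$. Kong et al. (2020) estimate the optimal value in stationary linear contextual bandits. Sahu and Wells (2026) study inference on current effects in non-stationary bandits, which is a different target.

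The closest results concern non-smooth functionals. With one unknown arm, our problem resembles estimating an $L_1$ norm in Gaussian noise (Lepski et al. 1999, Cai and Low 2011). For smoothness one, Han et al. (2020) obtain the rate $(n\log n)^{-1/3}$ from $n$ observations. Logarithmic gains also arise in estimating unseen species (Valiant and Valiant 2011, Orlitsky et al. 2016, Wu and Yang 2019). Our problem contains both effects, since arms are noisy and some go unexamined, and the sampling is adaptive. We show that the two gains do not multiply, and that one full logarithm is available for every $K$.

Several tools are borrowed. Duality combined with complex analysis appears in population recovery (Moitra and Saks 2013, Polyanskiy et al. 2017). Our use of Markov's inequality follows Nisan and Szegedy (1994). Ben-David et al. (2018) prove a related composition bound for approximate degree by another method. Our estimator adapts the recursion for quantum search with faulty tests of Høyer et al. (2003), simulated with signed weights in the spirit of Pashayan et al. (2015). It also uses knockout tournaments (Feige et al. 1994). All our procedures are classical.

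**Structure of the paper.** Section 2 defines the problem, §3 determines the minimax error, and §4 treats an unknown budget. The Appendix contains the proofs.

## 2 Problem Formulation

There are $K\ge2$ arms and $T\ge2$ epochs. At epoch $t$ the gambler pulls an arm $\pi_t$ and observes a reward $X_t\in[0,1]$. Arm $k$ has mean $\mu_t^k$. Reward distributions are fixed in advance, and draws are independent across epochs. We write $\|\cdot\|$ for the maximum norm.

**Temporal variation.** As in Besbes et al. (2019), the means belong to
$$\mathcal L(V)=\Big\{\mu\in[0,1]^{K\times T}:\ \sum_{t<T}\|\mu_{t+1}-\mu_t\|\le V\Big\}.$$

**Policies, estimators, and minimax error.** A policy selects arms using past observations and private randomness. An estimator $\hat G$ is a function of all observations and that randomness. The value of the dynamic oracle and the minimax error are
$$G(\mu)=\sum_{t=1}^T\max_k\mu_t^k,\qquad \mathcal E^*(V,T)=\inf_{\pi,\hat G}\ \sup_{\mu\in\mathcal L(V)}\mathbb E|\hat G-G(\mu)|.$$
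The supremum also ranges over reward distributions with the given means.

**Relation to regret.** The regret along a sample path is $G(\mu)-\sum_t\mu_t^{\pi_t}$. We denote its worst-case expectation by $\mathcal R^\pi(V,T)$. Since $\mathbb E|\sum_t(X_t-\mu_t^{\pi_t})|\le\sqrt T/2$, estimating this regret and estimating $G$ are equivalent up to an additive $\sqrt T/2$.

Throughout, $\kappa\in(0,1)$ is fixed, and
$$x=\frac{V^2T}{K},\qquad \Lambda=\log(e+x),\qquad \Psi=\min\Big\{T,\ \sqrt{KT}+\Big(\frac{KV}{\Lambda}\Big)^{1/3}T^{2/3}\Big\}.$$
A restarting policy tuned for optimal regret uses about $x^{1/3}$ batches.

## 3 Analysis of the Minimax Error

### 3.1 Lower bound

**Theorem 1 (Lower bound on achievable accuracy).** *For all $K,T\ge2$ and $0\le V\le T^{1-\kappa}$, even with Bernoulli rewards,*
$$\mathcal E^*(V,T)\ge c_\kappa\Psi,$$
*where $c_\kappa>0$ depends only on $\kappa$.*

This does not follow from the lower bound on regret. In the hard instances of Besbes et al. (2019) the best mean is a known constant, so valuing the oracle there is trivial.

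**Key ideas in the proof of Theorem 1.** Nature redraws the mean vector in each batch, using one of two priors. By duality, suitable priors exist unless some statistic of one batch, bounded by $e^\Lambda$, is nearly unbiased for the largest mean. The expectation of a statistic is a polynomial in the means. We bound its growth at complex arguments, uniformly over adaptive policies.

Now let each arm be good with probability $p$. The expected maximum changes appreciably between $p=0$ and $p=1/K$. The growth bounds prevent the polynomial from changing that fast.

### 3.2 Rate optimal policy

Deciding whether some arm exceeds a threshold by $\eta$ ordinarily takes order $K/\eta^2$ pulls. We construct tests that use $D$ times fewer pulls. Each returns an answer together with a possibly negative weight of size $e^{O(D)}$, and the weighted answer has the distribution of a valid test.

The basic device is the cubic $p(3-4p)^2$, which maps $[0,1]$ into itself. With signed weights, three copies of a search can multiply a small success probability by nine. Lemma 6 constructs the tests, and the following policy uses them.

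---

**Signed bisection.** Inputs: an accuracy $\varepsilon\in(0,1)$ and a speed-up $D\ge1$.

1. Let $J$ be the least integer with $(2/3)^J\le\varepsilon$. Set $\lambda_j=(2/3)^{J-j}$ and $D_j=\max\{1,(2/3)^jD\}$.
2. In each batch start from $y=0$. For $j=J,\dots,1$:
   - Run $O(j)$ tests with speed-up $D_j$. Each should reject if the best mean is at most $y+\lambda_j/3$, and accept if it is at least $y+2\lambda_j/3$.
   - If the majority accept, increase $y$ by $\lambda_j/3$.
3. Let $a$ be the value of $y$ after the stages with $D_j=1$, and let $a'$ be its final value. Let $W$ be the product of the tests' weights, and set $Z=W(a'-a)$.
4. Report the sum over batches of the batch length times $a+Z$.

---

The estimate from one batch has small bias and large variance. Averaging over batches controls the variance when $D$ is a small multiple of $\Lambda$.

**Theorem 2 (Rate optimality).** *For all $K,T\ge2$ and $0\le V\le T^{1-\kappa}$,*
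$$\mathcal E^*(V,T)\le C_\kappa\Psi.$$

Together, the two theorems give $\mathcal E^*(V,T)\asymp\Psi$.

**Remark 1 (Range of the budget).** Some restriction on $V$ is necessary. Take $K=2$ and $V=T$. Means that all equal $1/2$ cannot be distinguished from means that are independent fair bits, yet the oracle's values differ by about $T/4$. The error is then linear although $\Psi=o(T)$. We do not determine the rate when $V=T^{1-o(1)}$.

### 3.3 Further extensions and discussion

**Valuation without tracking.** Let $K=\lceil T^b\rceil$ with $0<b<1$. Theorems 1 and 2, with monotonicity in $V$, show that $\mathcal E^*=o(T)$ if and only if $KV=o(T\log T)$. At $V=T/K$, every policy has linear worst-case regret, while the oracle's average reward can be estimated to within $O((\log T)^{-1/3})$. These statements are asymptotic, and our constants are large.

**Earning and measuring at once.** Signed bisection ignores the rewards it forgoes. It is enough, however, to run it on a small random fraction of batches, and only on arms that pass a cheap screening. We state the result for
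$$T^\kappa\sqrt{K/T}\le V\le T^{1-\kappa}.\tag{1}$$
In this range $\Psi\asymp\min\{T,(KV/\log T)^{1/3}T^{2/3}\}$.

**Theorem 3 (Valuation at a lower-order cost).** *Assume (1). For every policy $\pi$ there are a policy $\pi'$ and an estimator $\hat G$ such that*
$$\mathcal R^{\pi'}(V,T)\le\mathcal R^\pi(V,T)+C_\kappa\Psi,\qquad \sup_{\mu\in\mathcal L(V)}\mathbb E^{\pi'}|\hat G-G(\mu)|\le C_\kappa\Psi.$$

If also $1/K\le V\le T/K$, then $\Psi$ is a fraction $O((\log T)^{-1/3})$ of the minimax regret. A policy can therefore have $1+o(1)$ times the minimax regret and report its own regret with optimal accuracy.

## 4 Adapting to Unknown Variation

The batch length above depends on $V$. Sharing every batch among $\log T$ guesses would cancel the logarithmic gain. We instead devote long stretches of time to one randomly chosen guess. This increases the variance, where there is room to spare, and preserves the order of the bias. A rule in the style of Lepski (1991) then combines the estimates.

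**Theorem 4 (Adaptation).** *There are a policy and an estimator, depending only on $K$, $T$ and $\kappa$, whose worst-case error over $\mathcal L(V)$ is at most $C_\kappa\Psi$ for every $V$ satisfying (1).*

## Appendix A Proofs of main results

Constants $c$, $C$, and those hidden in $O(\cdot)$ are absolute unless marked by $\kappa$.

### Proof of Theorem 1

**Step 1 (Preliminaries).** Consider $n$ pulls of a stationary Bernoulli bandit with means $1/2+\theta_k$, where $\theta\in\Theta=[-1/4,1/4]^K$. Let $\mathcal F$ consist of the functions $F(\theta)=\mathbb E_\theta Y$, over all randomized policies and all statistics with $|Y|\le1$. This is a convex symmetric set of real polynomials that contains the constant $1$.

Fix $0<\varepsilon\le1/4$. For a polynomial $F$, let $f(p)$ be its expectation when the $\theta_k$ are independent, equal to $\varepsilon$ with probability $p$ and to $0$ otherwise. Then $f$ is also a polynomial.

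**Lemma 1.** *For $F\in\mathcal F$:*

*(a) $|F(\theta)|\le e^{2n\|\theta\|^2}$ for all $\theta\in\mathbb C^K$;*

*(b) $|f(p)|\le e^{64|p|n\varepsilon^2}$ for all complex $p$ with $|p|\le1/2$.*

*Proof.* (a) Fix the policy's randomness and expand $F$ over reward sequences. Sum the absolute values from the last pull backwards, using
$$|\tfrac12+z|+|\tfrac12-z|\le\sqrt{1+4|z|^2}\le e^{2|z|^2}.$$

(b) Let $\xi_k$ be the likelihood ratio of arm $k$'s observations for $\theta_k=\varepsilon$ against $\theta_k=0$. Then
$$f(p)=\mathbb E_0\Big[Y\prod_k\big(1+p(\xi_k-1)\big)\Big].$$
For $y>-1$ define
$$\psi(1+y)=1+y\operatorname{Re}p+8|p|\big(y-\log(1+y)\big).$$
We have $y-\log(1+y)\ge\frac14\min\{y^2,|y|\}$ and
$$|1+py|\le1+y\operatorname{Re}p+\min\{|p|^2y^2/2,\ 2|p||y|\}.$$
It follows that $\psi(1+y)\ge|1+py|$ and $\psi\ge1/2$.

Under $\mathbb E_0$, pulling arm $k$ multiplies $\xi_k$ by $1\pm2\varepsilon$ with equal probabilities. The conditional expected increase of $\psi(\xi_k)$ is
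$$-4|p|\log(1-4\varepsilon^2)\le32|p|\varepsilon^2\le64|p|\varepsilon^2\psi(\xi_k).$$
Thus each pull, whichever arm it uses, multiplies $\mathbb E_0\prod_k\psi(\xi_k)$ by at most $1+64|p|\varepsilon^2$. The product starts at $1$. ∎

**Lemma 2.** *Let $B\ge1$. If a real polynomial $h$ satisfies $|h|\le e^B$ on $\{|z|\le3\}$ and $|h|\le2$ on $[0,1]$, then $|h'|\le217B^2$ on $[0,1]$.*

*Proof.* Truncate $h$ at degree $d=\lceil5B\rceil\le6B$. By Cauchy's estimates, the remainder is at most $2e^B(2/3)^d\le1$ on $\{|z|\le2\}$, so its derivative is at most $1$ on $[0,1]$. The truncation is bounded by $3$ on $[0,1]$, so Markov's inequality bounds its derivative there by $6d^2$. ∎

**Step 2 (Single batch analysis).** Put
$$\phi(\theta)=\max_k\theta_k/\varepsilon,\qquad w(\theta)=1+\|\theta\|^2/\varepsilon^2,\qquad \gamma=10^{-4},\qquad c_0=e^{-11}/40.$$

**Lemma 3.** *Suppose $D\ge1$, $\varepsilon\le1/56$, $8D\varepsilon\le\gamma\sqrt K$ and $n\le\gamma^2K/(D\varepsilon^2)$. Then no $F\in e^D\mathcal F$ satisfies $|F-\phi|\le c_0w$ on $\Theta$.*

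*Proof.* Suppose $F$ does. On $[0,1]$, $f(p)$ is within $2c_0$ of $1-(1-p)^K$. Hence $|f|\le2$ there, and
$$|f'(p)|\ge K/2\quad\text{for some }p\in[0,1/K].\tag{2}$$

*Case 1: $K\ge12000D^2$.* Let $p_0=2000D^2/K\in[1/K,1/6]$ and $h(z)=f(p_0z)$. By Lemma 1(b), on $\{|z|\le3\}$ we have $|h|\le\exp(D+192p_0n\varepsilon^2)\le e^{2D}$. Lemma 2 gives $|h'|\le868D^2$ on $[0,1]$. But (2) gives a point there with $|h'|\ge1000D^2$.

*Case 2: $K<12000D^2$.* We first show that
$$|F(\zeta)|\le e^B\quad\text{for }\zeta\in\mathbb C^K,\ \|\zeta\|\le7\varepsilon,\qquad\text{where }B=9+81\gamma\sqrt K.\tag{3}$$
Write $\zeta=\theta+7i\varepsilon b$ with real vectors satisfying $\|\theta\|\le7\varepsilon$ and $\|b\|\le1$. Let $\rho=D\varepsilon/(\gamma\sqrt K)$, so that $7\varepsilon<\rho\le1/8$ and $n\rho^2\le D$. On the upper half-disc of radius $\rho$ consider
$$h(z)=F(\theta+zb)\,\frac{\varepsilon^2}{(z+i\varepsilon)^2}.$$
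On the diameter, $\theta+zb\in\Theta$ and $|F|\le w$, so $|h|\le51$. On the arc, Lemma 1(a) gives $|h|\le e^{9D}$. The harmonic measure of the arc at $7i\varepsilon$ is $\frac4\pi\arctan(7\varepsilon/\rho)\le9\gamma\sqrt K/D$. The two-constants theorem gives
$$|F(\zeta)|=64|h(7i\varepsilon)|\le64\cdot51\,e^{81\gamma\sqrt K},$$
which proves (3).

Next fix a complex $p$ with $|p|\le3$. The function
$$1+2\operatorname{Re}\sum_{j\ge1}p\,7^{-j}e^{-ij\varphi}$$
is nonnegative, so it is a probability density with respect to $d\varphi/2\pi$. Under this density, $7\varepsilon e^{i\varphi}$ has $j$th moment $p\varepsilon^j$ for every $j\ge1$. These are also the moments of $(1-p)\delta_0+p\delta_\varepsilon$. Thus $f(p)$ is an average of $F$ over $K$ independent points of that circle, and (3) gives $|f(p)|\le e^B$.

Lemma 2 and (2) now give $\sqrt K\le21B$. This forces $\sqrt K\le228$, and therefore $B\le11$.

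Finally let $h_1(y)=F(\varepsilon y,0,\dots,0)$. By (3) and Cauchy's estimates, $|h_1''|\le e^{11}$ on $[-1,1]$. On that interval $h_1$ is within $2c_0$ of $\max\{y,0\}$. Hence, for $0<y\le1$,
$$y-8c_0\le h_1(y)+h_1(-y)-2h_1(0)\le e^{11}y^2.$$
This fails at $y=e^{-11}/2$. ∎

**Step 3 (Two priors).** Assume the hypotheses of Lemma 3. Apply the Hahn–Banach theorem in $C(\Theta)$ with the norm $\sup|\cdot|/w$. It gives a signed measure $\tau$ such that
$$\int w\,d|\tau|=1,\qquad \int\phi\,d\tau\ge c_0+e^D\sup_{F\in\mathcal F}\Big|\int F\,d\tau\Big|.$$
Since $|\phi|\le w$, the supremum is at most $e^{-D}$. Complete the positive and negative parts of $\tau$ to probability measures $\Pi_\pm$ by adding mass at $0$. Because $1\in\mathcal F$ and $\phi(0)=0$,
$$\int\phi\,d(\Pi_+-\Pi_-)\ge c_0,\qquad \int\|\theta\|^2d\Pi_\pm\le\varepsilon^2,\qquad \sup_{F\in\mathcal F}\Big|\int F\,d(\Pi_+-\Pi_-)\Big|\le2e^{-D}.\tag{4}$$

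**Step 4 (Error along the horizon).** When all means are $1/2$, some arm is pulled at most $T/K$ times in expectation. Raising its mean by $\frac18\min\{1,\sqrt{K/T}\}$ changes the law of the observations by Kullback–Leibler divergence at most $1/16$. Le Cam's two-point bound gives $\mathcal E^*\ge c\min\{T,\sqrt{KT}\}$.

By monotonicity of $\mathcal E^*$ and continuity of $V/\Lambda$, we may assume $KV\le\Lambda T$. Since $(KV)^{1/3}T^{2/3}=x^{1/6}\sqrt{KT}$, we may also assume that $x$ exceeds a large constant depending on $\kappa$. Then $T$ is large too, because $x\le T^3$. Set
$$D=\Lambda,\qquad \varepsilon=\gamma\Big(\frac{KV}{\Lambda T}\Big)^{1/3},\qquad n=\Big\lceil\frac{20\varepsilon T}{V}\Big\rceil,\qquad m=\lfloor T/n\rfloor.$$
As $T/V\ge T^\kappa$, we have $8D\varepsilon\le\gamma\sqrt K$ and $\varepsilon T/V\ge1$. The latter gives $n\le21\varepsilon T/V=21\gamma^3K/(D\varepsilon^2)$, so Lemma 3 applies. Also $m\asymp(x\Lambda)^{1/3}$, so $m$ is large and $me^{-D}\le0.1$.

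Under hypothesis $\pm$, draw $\theta$ independently from $\Pi_\pm$ in each of $m$ batches of length $n$, and use $\theta=0$ afterwards. Three facts follow from (4).

- Conditional on the past, the two laws of a batch's observations are within total variation $e^{-D}$. The laws of all observations are therefore within $0.1$.
- The expected variation is at most $2m\varepsilon\le V/10$. So $\mu\in\mathcal L(V)$ with probability at least $0.9$.
- The two expectations of $G$ differ by at least $\Delta=c_0\varepsilon nm$, and each variance is at most $n^2m\varepsilon^2$. So $|G-\mathbb EG|<\Delta/4$ with probability at least $0.9$.

Suppose an estimator had worst-case error at most $\Delta/40$. Under each hypothesis it would satisfy $|\hat G-\mathbb EG|<\Delta/2$ with probability at least $0.7$. These two events are disjoint, which contradicts the first fact. Hence $\mathcal E^*\ge\Delta/40\ge c\varepsilon T$. ∎

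### Proof of Theorem 2

Replace each reward $X_t$ by a Bernoulli draw with mean $X_t$. We may thus assume Bernoulli rewards.

**Step 1 (Signed routines).** A *routine* is an adaptive sampling rule that returns an outcome $Y$ and a real weight $W$. It proceeds in *steps*, each consisting of a fixed number of consecutive pulls. Its *length* is the total number of pulls, and its *width* is the size of its largest step. It has *load* $\omega$ if $|W|\le e^\omega$.

A mean sequence is *aligned* if it is constant within each step. We require that, on every aligned sequence,
$$Q(y)=\mathbb E[W\mathbf 1\{Y=y\}]$$
is a probability distribution. In Steps 1–3, probabilities of outcomes refer to $Q$. An *ordinary* routine has $W=1$ and one pull per step.

Routines combine in two ways. In both, weights multiply, and lengths and loads add.

- *In series*, the arm or threshold given to a routine may depend on earlier outcomes. Each routine uses fresh epochs, so the laws $Q$ compose as ordinary conditional distributions.
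- *In parallel*, the $i$th steps of all components are merged into one step, so widths add. On an aligned sequence the components are independent, and their $i$th steps see the same means. Copies of one routine are then identically distributed.

**Lemma 4.** *Let a routine with outcomes in $\{0,1\}$ have $Q(1)=p$ and load $\omega$. Let $P:[0,1]\to[0,1]$ be a polynomial of degree at most $d$. From $d$ parallel copies one obtains a routine with $Q'(1)=P(p)$ and load $d(\omega+C)$.*

*If $P(0)=0$, several nonzero outcomes are allowed. With $p=1-Q(0)$, the new law is $Q'(y)=Q(y)P(p)/p$ for $y\ne0$.*

*Proof.* Write $P(p)=\sum_jb_jp^j$. Bernstein's bound for polynomials outside an interval gives $|P|\le7^d$ on the unit circle, so $|b_j|\le7^d$. Let
$$W=\prod_iW_i,\qquad H=\sum_jb_j\prod_{i\le j}\mathbf 1\{Y_i\ne0\}.$$
Toss a fair coin. On heads return $1$ (or $Y_1$, in the second version) with weight $2WH$. On tails return $0$ with weight $2W(1-H)$. Independence and $\mathbb EW_i=1$ give the stated laws. ∎

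We also use the following fact. For $0\le p_-<p_+\le1$, there is a polynomial $P:[0,1]\to[0,1]$ with
$$P\le\tfrac13\text{ on }[0,p_-],\qquad P\ge\tfrac23\text{ on }[p_+,1],\qquad \deg P\le \frac C{\sqrt{p_+}-\sqrt{p_-}}.\tag{5}$$
To see this, put $p=\sin^2\vartheta$. Take the ramp that rises linearly in $\sqrt p$ from $1/6$ at $p_-$ to $5/6$ at $p_+$. Jackson's theorem approximates it within $1/6$ by an even trigonometric polynomial in $2\vartheta$ of the stated degree, and this is a polynomial in $p$.

**Step 2 (Two building blocks).** Fix $0\le u<u+\eta\le1$. The step structure of the routines below does not depend on $u$ or on the arms involved.

**Lemma 5.** *For $1\le d\le1/\eta$ there is a single-arm test of length $O(1/(d\eta^2))$, with width and load $O(d)$. It accepts with probability at most $1/3$ if the arm's mean is always at most $u$, and at least $2/3$ if it is always at least $u+\eta$. For $d=1$ it is ordinary.*

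*Proof.* For $d=1$, compare a sample mean with $u+\eta/2$. Otherwise pull the arm $N=\lfloor(d\eta)^{-2}\rfloor$ times. If $S$ is the sum of the rewards, accept with probability $\frac12+(S-Nu)/(8\sqrt N)$, clipped to $[0,1]$.

Let $p(\theta)$ be the acceptance probability when the mean is constantly $\theta\in[u,u+\eta]$. By Chebyshev's inequality, a $\mathrm{Bin}(N-1,\theta)$ variable is within $3\sqrt N$ of $Nu$ with probability at least $15/16$. Hence $p'(\theta)\ge\sqrt N/9$, and $p(u+\eta)-p(u)\ge1/(13d)$.

Acceptance is monotone in each mean, so $p(u)$ and $p(u+\eta)$ also bound the acceptance probabilities under the two hypotheses. Apply (5) and Lemma 4. ∎

For a nonempty set $A$ of arms, define two hypotheses:

- *Low:* $\max_{k\in A}\mu_t^k\le u$ at every epoch.
- *High:* $\max_{k\in A}\mu_t^k\ge u+\eta$ at every epoch, and the variation is at most $\eta/100$.

Call an arm *good* if its mean is always at least $u+\eta/2$.

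Let $g\le2K$ be a power of two. A *tournament* of size $g$ draws $g$ arms uniformly from $A$, with replacement. In round $j$ it pairs the survivors, pulls each $N_j=\lceil C2^{j/2}\eta^{-2}\rceil$ times, and keeps the arm with the larger sample mean in each pair. It is ordinary and has length $O(g/\eta^2)$. For $g=1$ it takes no pulls. We claim that
$$\text{under High, the winner is good with probability at least }g/(4K).\tag{6}$$

The initially best arm is drawn with probability at least $1-e^{-g/K}\ge g/(3K)$. Let $v_j$ be the variation during round $j$, and apply Hoeffding's inequality to the duel of the best survivor. Except with probability $e^{-j-2}$, the best surviving mean falls in that round by at most $\sqrt{(j+2)/N_j}+3v_j$. For large $C$ these losses sum to at most $\eta/4+3\eta/100$. The failure probabilities sum to less than $1/4$. This proves (6).

**Step 3 (Testing the best mean).** A *test* accepts with probability at most $1/3$ under Low and at least $2/3$ under High.

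A routine has *sensitivity* $\sigma$ if, for any two mean sequences, aligned or not, the actual laws of $(Y,W)$ are within total variation $\sigma\sum_t\|\mu_t-\mu'_t\|$. Coupling the rewards shows that $\sigma=1$ always works. Coupling the components one at a time shows that our combinations preserve a common sensitivity bound.

**Lemma 6.** *There is a test of length $O(K/(D\eta^2))$, with width and load $O(D)$, in each of the following cases.*

*(a) $1\le D\le1/\eta$. For $D=1$ the test is ordinary.*

*(b) $1\le D\le K^{1/8}$ and $K$ exceeds an absolute constant. Here the test has sensitivity $4K^{-1/4}$.*

*Proof of (a).* Let $s\ge0$ be the least integer with $3^s\ge\min\{D,\sqrt K\}$. Let $g\ge1$ be the least power of two with $9^sg\ge K$, and let $d=\max\{1,D/\sqrt K\}$.

To *verify* an arm at level $r$, take the majority of $O(r+1)$ tests from Lemma 5, run in series with gap $\eta/2$ and parameter $d$. Choose the number of tests so that the error probability is at most $\alpha_r=2^{-r}/1000$.

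Define searches $S_0,\dots,S_s$, each returning an arm or $0$.

- $S_0$ runs a tournament of size $g$ and verifies the winner at level $0$.
- $S_r$ applies Lemma 4 to $S_{r-1}$ with $P(p)=p(3-4p)^2$, and verifies the resulting arm at level $r$.

A search returns $0$ if the verification fails. If there is no arm to verify, it makes dummy pulls and returns $0$. The cubic is admissible because $P(\sin^2\vartheta)=\sin^23\vartheta$.

Run $S_0,\dots,S_s$ in parallel. All copies of $S_r$, including those nested in higher searches, occupy the same initial steps and so have the same law. Let $p_r$ be the probability that $S_r$ returns an arm, and $q_r$ the probability that it returns a good arm.

Under Low, $\sum_rp_r\le\sum_r\alpha_r\le0.002$. Under High,
$$q_0\ge(1-\alpha_0)\frac g{4K},\qquad q_r\ge9q_{r-1}\big(1-\tfrac83p_{r-1}\big)(1-\alpha_r).$$
If $\sum_rp_r\le0.1$, these inequalities give $p_s\ge q_s\ge\frac14(1-\frac8{30}-0.002)>0.1$, a contradiction. So under High some search returns an arm with probability at least $1-e^{-0.1}$. Repeat twenty times in series, and accept if any search returns an arm. This is a test.

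Each level triples the length and load and adds $O(r+1)$ single-arm tests. In total there are $O(3^s)$ tournaments and $O(3^s)$ single-arm tests, and the width and load are $O(3^sd)=O(D)$. If $D\le\sqrt K$, the length is $O(3^sg/\eta^2)$. Otherwise $g=1$ and the length is $O(3^s/(d\eta^2))$. Both are $O(K/(D\eta^2))$.

*Proof of (b).* Take a power of two $g\in[K^{1/4},2K^{1/4})$, and let $N=\lceil K/(D^2g)\rceil\ge\sqrt K/2$. Define an ordinary *probe* as follows.

1. Run $N$ tournaments of size $g$. Assign the winners to $N$ slots by a uniformly random permutation.
2. In each slot, use its winner with probability $1/2$, and otherwise a fresh uniform arm of $A$.
3. Pull that arm $\lceil g/\eta^2\rceil$ times. The slot passes if the sample mean exceeds an independent threshold, uniform on $[u+\eta/8,u+3\eta/8]$.
4. Accept if some slot passes.

The probe has length $O(K/(D^2\eta^2))$. Under Low it accepts with probability at most $Ne^{-g/32}\le1/(68D^2)$. Under High, (6) shows that it accepts with probability at least $1-e^{-Ng/(16K)}\ge1/(17D^2)$. By (5) and Lemma 4, $O(D)$ parallel probes give a test.

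It remains to bound the sensitivity of a probe. By the triangle inequality it suffices to change the mean vector at one epoch, by $\delta$ in norm. If that epoch belongs to a slot, the random threshold limits the change in acceptance probability to $4\delta/g$.

Suppose the epoch belongs to a tournament. Conditioning on its entrants shows that each arm's probability of winning changes by at most $\delta g/|A|$. Let $\beta_i$ be the probability that a uniform arm would pass slot $i$. Whatever its winner, slot $i$ fails with probability at most $1-\beta_i/2$. Averaging over the slot assigned to the affected winner bounds the change by
$$\frac1N\sum_i\frac{\delta g\beta_i}2\prod_{l\ne i}\Big(1-\frac{\beta_l}2\Big)\le\frac{\delta g}N\Big(\sum_i\beta_i\Big)e^{-\sum_i\beta_i/2}\le\frac{\delta g}N.$$
Both bounds are at most $4K^{-1/4}\delta$. ∎

**Step 4 (Single batch analysis).** For a sufficiently large absolute constant $C_*$, assume
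$$D=1\qquad\text{or}\qquad e^{C_*D}\le\max\{1/\varepsilon,\ K^{1/4}\}.\tag{7}$$

**Lemma 7.** *Under (7), one batch of signed bisection on $A$ takes a fixed number $n\le C_*K/(D\varepsilon^2)$ of pulls, all in $A$. Let $v$ be the variation in the batch, and $M$ the largest mean in $A$ at its start. Then*
$$|\mathbb E(a+Z)-M|\le C(\varepsilon+v),\qquad |Z|\le\varepsilon e^{CD},\qquad \mathbb E\big(|a-M|-Cv\big)_+^2\le CD^2\varepsilon^2.$$

*Proof.* Stages with $D_j=1$ use ordinary tests. The other stages use Lemma 6(a) if $e^{C_*D}\le1/\varepsilon$, which is allowed because $D_j\lambda_j\le D\varepsilon\le1$. Otherwise they use Lemma 6(b). At stage $j$ take enough repetitions, $O(j)$, that the majority errs with probability at most $4^{-j}$.

Since $\lambda_j\asymp\varepsilon(3/2)^j$, the length is at most $C\sum_jj(2/3)^jK/(D\varepsilon^2)$. The width and load are $O(D)$. Also $|a'-a|\le D\varepsilon$, which gives the bound on $Z$.

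First suppose the means are aligned. Then $\mathbb E(a+Z)$ is the expectation of $a'$ under $Q$. Say that a stage errs if it accepts under Low or rejects under High. As long as $\lambda_j\ge300v$ and no stage errs, the current interval $[y,y+\lambda_j]$ stays within distance $v$ of $M$. The intervals are nested. Hence
$$|a'-M|\le301v+\lambda_{j^*},\qquad |a-M|\le301v+\lambda_{j^*}+D\varepsilon,$$
where $j^*$ is the first stage that errs, or $0$ if none does. Since $Q(j^*=j)\le4^{-j}$, the second moment of $\lambda_{j^*}$ is $O(\varepsilon^2)$. This proves both moment bounds, because $a$ has the same law under $Q$ as under the actual probability.

For general means, replace each vector by the vector at the start of its step. The new sequence is aligned and has variation at most $v$. The ordinary stages, and hence $a$, are unaffected. The changes sum to at most $CDv$ in norm, so $\mathbb EZ$ changes by at most $CDv\sigma\cdot\varepsilon e^{CD}$, where $\sigma$ is the sensitivity. In either case $\varepsilon\sigma\le4e^{-C_*D}$, so this change is $O(v)$. ∎

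**Step 5 (Error along the horizon).** If $x<1$, increase $V$ until $x=1$; this changes $\Psi$ by at most a constant factor. For a small $\delta=\delta(\kappa)>0$, set
$$D=\max\{1,\delta\Lambda\},\qquad \varepsilon=\sqrt{C_*}\Big(\frac{KV}{DT}\Big)^{1/3}.$$
If $\varepsilon\ge1$, the estimator $0$ suffices, so assume $\varepsilon<1$.

If $D>1$, then $1<D\le4\delta\log T$, and
$$\max\{1/\varepsilon,K^{1/4}\}^7\ge K/\varepsilon^3\ge cT^\kappa.\tag{8}$$
Thus (7) holds when $\delta$ is small. The batch length satisfies $n/T\le x^{-1/3}\le1$ and $nV\le\varepsilon T$.

Use $m=\lfloor T/n\rfloor$ batches, attaching the leftover epochs to the last one. The batch estimates are independent, and the batch variations $v_j$ sum to at most $V$. By Lemma 7,
$$|\mathbb E\hat G-G|\le C(\varepsilon T+nV),\qquad \operatorname{Var}\hat G\le Cn^2\big(m\varepsilon^2e^{CD}+V^2\big).$$
Therefore $\mathbb E|\hat G-G|\le C\varepsilon T(1+e^{CD}x^{-1/6})$. For small $\delta$ this is $O(\varepsilon T)\le C_\kappa\Psi$. ∎

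### Proof of Theorem 3

Let $L=\log T$, and take $D$ and $\varepsilon$ as in Step 5. We may assume that $T$ is large, $D\le L$ and $\varepsilon<1$. Use batches of length $n\asymp K/(D\varepsilon^2)$, long enough to contain the screening and the audit below.

**Step 1 (Screening).** Each batch begins with $N=\lfloor\varepsilon^{-2}L^{-3}\rfloor$ rounds, and each round reserves one epoch per arm. Initially all arms are active. Let $\hat\mu_{k,r}$ be an active arm's sample mean after round $r$, and let $w_r=\sqrt{3L/r}$. Let $\ell_r$ be the largest value of $\hat\mu_{k,r'}-w_{r'}$ seen so far.

After round $r$, drop every arm with $\hat\mu_{k,r}<\ell_r-3w_r$, except the arm that set the record $\ell_r$. Epochs of dropped arms are spent on the record holder, and their observations are discarded. Let $A$ be the final set and $\tilde a=\max\{\ell_N,0\}$. If $N=0$, keep all arms and set $\tilde a=0$ and $w_N=1$. In both cases $w_N\le C\varepsilon L^2$.

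Let $\theta$ be the mean vector at the start of the batch, $M=\max_k\theta_k$, and $v$ the batch variation. Except with probability $2T^{-5}$, all sample means satisfy $|\hat\mu_{k,r}-\theta_k|\le w_r+v$. The exceptional event contributes negligibly to every bound below.

Outside that event, $\ell_r\le M+v$. If the initially best arm is dropped in round $r$, then $\ell_r>M+2w_r-v$, and so $w_r<v$. Whether or not it is dropped, $\ell_r\ge M-2w_r-v$ for all $r$. Hence every survivor of round $r$ has $\theta_k\ge M-6w_r-2v$, and
$$\max_{k\in A}\theta_k\ge M-8v,\qquad |\tilde a-M|\le2w_N+v.\tag{9}$$

**Step 2 (Audits).** After screening, run Lemma 7 on $A$ with probability $L^{-2}$, independently across batches. Call this an audit. Let $\Delta$ be $Z$ plus the value of $a-\tilde a$ clipped to $[-\varepsilon L^4,\varepsilon L^4]$.

By (9) and Lemma 7, $|a-\tilde a|\le Cv+U$ for some $U\ge0$ with $\mathbb EU^2\le C\varepsilon^2L^4$. Clipping therefore changes the expectation by at most $Cv+\mathbb EU^2/(\varepsilon L^4)$. So, given that the batch is audited,
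$$|\mathbb E(\tilde a+\Delta)-M|\le C(\varepsilon+v),\qquad |\Delta|\le\varepsilon(L^4+e^{CD}).\tag{10}$$

Estimate the batch's best mean by $\tilde a+L^2\Delta\mathbf 1\{\text{audit}\}$. This has bias $O(\varepsilon+v)$ and standard deviation $O(\varepsilon L^6e^{CD}+v)$. Sum over batches as in Step 5. Since $x\ge T^{2\kappa}$, the additional powers of $L$ are absorbed, and the error is $O(\varepsilon T)$.

**Step 3 (Regret).** Pulling a survivor of round $r$ costs at most $6w_r+4v$. Screening therefore costs $O(KNw_N+nv)=O(n\varepsilon+nv)$ per batch. The expected cost of the audit is $O(L^{-2}nw_N+nv)$, which has the same order. These costs sum to $O(\varepsilon T)$.

Run $\pi$ on all remaining epochs, showing it only its own observations. Given the audit coins, it faces a fixed sequence of length at most $T$ and variation at most $V$. Its regret is therefore at most $\mathcal R^\pi(V,T)$. ∎

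### Proof of Theorem 4

**Step 1 (Sampling).** Let $L=\log T$ and $D=\delta L$, with $\delta=\delta(\kappa)$ small. We may assume $T$ is large. Take the guesses $V_i=8^iT^\kappa\sqrt{K/T}$, $i\ge0$, up to the first one that is at least $T^{1-\kappa}$. Set $\varepsilon_i=(KV_i/(DT))^{1/3}$ and discard the guesses with $\varepsilon_i\ge1$. Let $I\le2L$ be the number that remain. As in (8), each satisfies (7).

Let $i^*$ be the least index with $V_{i^*}\ge V$. If this guess was discarded, any estimate in $[0,T]$ suffices, so assume it was kept.

Guess $i$ uses batches of length $n_i$, the least power of two above $CK/(D\varepsilon_i^2)$, with $C$ large. Split the horizon into frames of length $n_0=O(T^{1-2\kappa/3})$.

Assign odd epochs cyclically to the guesses. In each of its batches, guess $i$ uses its share to compute a pilot $\tilde a$, by Lemma 7 with speed-up $1$ and accuracy $L\varepsilon_i$. If $L\varepsilon_i\ge1$, set $\tilde a=0$.

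In each frame, assign all even epochs to one uniformly random guess. In each of its batches, that guess runs Lemma 7 with parameters $(\varepsilon_i,D)$ and forms $\Delta$ as in the preceding proof. The bounds (10) hold by the same argument.

**Step 2 (Accuracy of each guess).** Let $\hat G_i$ be the sum over guess $i$'s batches of the batch length times
$$\tilde a+I\Delta\,\mathbf 1\{\text{the frame chose }i\}.$$
For $i\ge i^*$, its bias is at most $C(\varepsilon_iT+n_iV)\le C'\varepsilon_iT$.

The corrections from different frames are independent, and each is at most $2n_0I\varepsilon_i(L^4+e^{CD})$ in absolute value. By Hoeffding's inequality, for small $\delta$ their sum is within $\varepsilon_iT$ of its mean, except with probability $T^{-10}$. The sum of the pilots has standard deviation $O(L\sqrt{KT}+n_iV)$.

Put $r_i=(C'+1)\varepsilon_iT$ and $\zeta=\max_{i\ge i^*}(|\hat G_i-G|-r_i)_+$. Since the $n_i$ decrease geometrically,
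$$\mathbb E\zeta\le C\big(L^2\sqrt{KT}+n_{i^*}V\big)=O(\varepsilon_{i^*}T).$$

**Step 3 (Aggregation).** Start from $\hat G_0$. Project successively onto the intervals $[\hat G_i-r_i,\hat G_i+r_i]$ in increasing order of $i$, and finally onto $[0,T]$.

After projection $i^*$ the error is at most $2r_{i^*}+\zeta$. Every later interval is within distance $\zeta$ of $G$, so later projections preserve this bound. The expected error is $O(\varepsilon_{i^*}T)\le C_\kappa\Psi$. ∎
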